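\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Exact Representation of Monotone Discrete Event Systems\\ by Queueing Networks with Routing Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\maketitle

\begin{abstract}
In a single-class queueing network with a fixed routing table, the departure
times are known to be composed of the service times by maximum, minimum and
addition, and so to have unbiased sample gradients. We prove a converse. A
finite discrete event system has unbiased sample gradients for all its
completion times if and only if it is reproduced exactly by such a network in
which some services take no time. No forks, joins or blocking are needed.
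Every monotone system with a finite irreducible state graph is reproduced, for
all time, by a finite closed network with round-robin routing. The least number
of customers needed is the width for an activity network, $n^{\Theta(\log n)}$
for the worst reliability network with $n$ elements, and $2^{\Theta(n)}$ for
the worst system with $n$ activities.
\end{abstract}

\section{Introduction}

The gradient of a performance measure is often estimated by differentiating a
simulated sample path. This method, infinitesimal perturbation analysis (IPA),
is cheap, but it is unbiased only for systems of a suitable structure. Krivulin
\cite{Kriv93} established unbiasedness for activity networks, reliability
networks, and queueing networks with routing tables. He did so by expressing
their completion times through the operations $\max$, $\min$ and $+$. An
abstract class with the same property, that of monotone systems, was developed
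by Glasserman and Yao \cite{Glas91,GlYa94}.

Among these models the queueing network looks the most restricted. Its
customers are indistinguishable, they are never split or joined, and no server
is ever blocked. A customer's destination depends only on how many customers
have left the same node before. In this paper we ask which systems such a
network can reproduce exactly, and with how many customers. We allow auxiliary
services of zero length, since otherwise one completion could start at most two
services. The answer is that the network reproduces every finite system in
which IPA is unbiased for all completion times.

The closest representation results known to us use stronger components.
Fork-join networks with blocking are equivalent to marked graphs \cite{DLT94},
in which synchronization is built in. Chip-firing games, whose nodes wait for
several chips, generate all finite distributive lattices, but need colours to
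generate all antimatroid lattices \cite{MPV01}. Holroyd, Levine and Winkler
\cite{HLW19} emulate every finite abelian processor by simple gates, which
duplicate and absorb particles. A queueing node can do none of this: it passes
on each customer that it receives.

Section~\ref{sec-models} describes the models, and Section~\ref{sec-algebra}
collects their basic properties, which are essentially known.

The main results are in Section~\ref{sec-main}. We build a gate that holds
indistinguishable customers and later releases one along each route by which
one arrived. The gate yields a network for every finite monotone system. We
then treat systems that run forever. In particular, a production line of $m$
machines with finite buffers is reproduced by a closed round-robin network with
$m$ customers and no blocking.

In Section~\ref{sec-gradient} we deduce the converse of the unbiasedness
theorem of \cite{Kriv93}.

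Section~\ref{sec-appl} determines how many customers each of the three classes
of networks requires.

\section{Systems of Activities and Related Networks}\label{sec-models}

We write $\vee$ for maximum and $\wedge$ for minimum, taken coordinatewise for
vectors. An \emph{expression} is a function composed of its variables by
$\vee$, $\wedge$ and $+$.

\subsection{Monotone System}

Let $X$ be a finite or countable set of activities. A \emph{system} on $X$ is a
nonempty prefix-closed set of finite words in distinct letters of $X$. These
words, called \emph{histories}, are the possible orders of completion. For a
history $w$, let $[w]$ be its set of letters, and put
$$
R(w)=\{e\in X \mid we \mbox{ is a history}\},\qquad \Gamma(w)=[w]\cup R(w).
$$
Thus $R(w)$ consists of the running activities, and $\Gamma(w)$ of those which
have started. We assume that each activity occurs in some history, and that
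$R(w)$ is finite, and nonempty unless $[w]=X$. We also assume that activities
are not interrupted: $R(w)\setminus\{e\}\subset R(we)$ for all $e\in R(w)$.

Given durations $\tau_e\geq0$, the activities of $R(\emptyset)$ start at time
$0$. Any other activity starts at the completion which brings it into
$\Gamma$. Activity $e$ ends $\tau_e$ after its start, at a time denoted by
$t_e(\tau)$. Ties are broken arbitrarily.

If $X$ is finite, the hyperplanes on which two different subset sums of $\tau$
agree divide the positive orthant into open \emph{chambers}. In a chamber there
are no ties, and each $t_e$ is a fixed sum of distinct durations.

\begin{definition}
A system is \emph{monotone} if $[u]\subset[w]$ implies
$\Gamma(u)\subset\Gamma(w)$ for all histories $u$ and $w$.
\end{definition}

The sets $A=[w]$ are called \emph{feasible}. In a monotone system we may write
$R(A)$ for $R(w)$.

\subsection{Activity and Reliability Networks}

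Both models are given by a finite acyclic directed graph with node set $X$. In
an activity network, an activity starts once all its predecessors are complete.
This is a monotone system, and the project ends at
$t=\bigvee_\pi\sum_{e\in\pi}\tau_e$, where $\pi$ ranges over the paths from a
source to a sink. The \emph{width} of the network is the largest number of
activities no two of which lie on a common path.

In a reliability network, $\tau_e$ is the lifetime of element $e$, and the
lifetime of the whole is $t=\bigvee_\pi\bigwedge_{e\in\pi}\tau_e$.

\subsection{Queueing Network}

As in \cite{Kriv93}, the network has first-come, first-served single-server
nodes with infinite buffers. Initially it holds $N<\infty$ customers of one
class. We denote the $j$th service at node $i$ by $(i,j)$. After this service
the customer goes to node $s_{ij}$, where $S=(s_{ij})$ is a fixed routing
table. Entries that are never used may be omitted. An entry may also be the
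\emph{exit}, which in a closed model is an extra node that returns all
customers to itself. We permit countably many nodes when $X$ is infinite.

Some services are labelled by activities, each label being used at most once.
The service labelled $e$ lasts $\tau_e$, and unlabelled services take no time.

A sequence of services is \emph{legal} if it can be performed from the initial
state, where $(i,j)$ can be performed when node $i$ has done exactly $j-1$
services and holds a customer. For $A\subset X$, let $K(A)$ be the set of
services that occur in legal sequences with all labels in $A$. We require
$K(A)$ to be finite for finite $A$. After each labelled completion, the network
therefore comes to \emph{rest}, with every remaining customer at a node whose
current service is labelled.

By Lemma~\ref{lem-abelian} below, the order of simultaneous services does not
affect the rest state. In particular, setting $\tau_e=0$ has the same effect on
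departure times as erasing the label $e$. The orders in which labelled services
can be completed form a system.

\begin{definition}
The network \emph{realizes} this system. It \emph{computes} a function $f$ if
the departure time of some fixed service equals $f(\tau)$ for all $\tau\geq0$.
The least number of customers in a network computing $f$ is denoted by
$\nu(f)$.
\end{definition}

Let a network compute $f\not\equiv0$, and let $R$ be the set of labels running
in the first rest state. Adding $s$ to their durations delays everything that
follows by $s$. Hence
\begin{equation}\label{equ-shift}
f(\tau+s1_R)=f(\tau)+s,\qquad s\geq0.
\end{equation}

\section{Algebraic Representations for the Systems}\label{sec-algebra}

The first two lemmas belong to the theory of monotone systems and antimatroids
\cite{GlYa94}. We prove them in the form in which they will be used.

\begin{lemma}\label{lem-union}
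In a monotone system, let $w$ be a history and $B$ a feasible set. Then $w$
extends to a history with set of letters $[w]\cup B$. Hence unions of two
feasible sets are feasible, and
$R(A)=\{e\notin A\mid A\cup\{e\}\mbox{ is feasible}\}$.
\end{lemma}

\begin{proof}
Take a history $u$ with $[u]=B$, and append to $w$, in their order, the letters
of $u$ that it lacks. Each such letter has started after the prefix of $u$
which precedes it. By monotonicity, it is running when it is appended.
\end{proof}

\begin{lemma}\label{lem-expr}
In a finite monotone system, every $t_e$ is an expression in the durations.
\end{lemma}

\begin{proof}
We use induction on $|X|$. For a nonempty feasible $A\neq X$, the histories
with letters in $A$ form a monotone system on $A$. Its completion times $t_a^A$
are expressions. Monotonicity gives $t_a\leq t_a^A$, by induction along the
order of completions in the smaller system.

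If $e\in R(\emptyset)$, then $t_e=\tau_e$. Otherwise $e$ starts no later than
$\bigvee_{a\in A}t^A_a$ whenever $e\in R(A)$. Equality holds when $A$ is the set
actually completed at the start of $e$. Therefore
$$
t_e=\tau_e+\bigwedge_{A:\,e\in R(A)}\ \bigvee_{a\in A}t_a^A.\qedhere
$$
\end{proof}

An \emph{itinerary} is a sequence listing all of $X$ whose finite prefixes are
histories. Itineraries $W_1,\ldots,W_N$ \emph{generate} a monotone system if
every feasible set is a union of sets $[u]$, with each $u$ a prefix of some
$W_k$. For finite $X$, the least such $N$ is the convex dimension of Edelman
and Jamison \cite{EdJa85}; see also \cite{EdSa88}.

\begin{lemma}\label{lem-itin}
A monotone system with $n$ activities is generated by at most
$\binom{n}{\lfloor n/2\rfloor}$ itineraries. An activity network of width $d$
is generated by $d$ itineraries.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-union}, any chain of feasible sets lies along an itinerary.
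All subsets of $X$ are covered by $\binom{n}{\lfloor n/2\rfloor}$ chains. In an
activity network, a feasible set is a union of sets ${\downarrow}e$, each
consisting of an activity $e$ and all its ancestors. By Dilworth's theorem, the
sets ${\downarrow}e$ are covered by $d$ chains.
\end{proof}

The next lemma is the abelian property of routing tables \cite{DiFu91,BoLe16}.

\begin{lemma}\label{lem-abelian}
Let a finite legal sequence have its labels in $A$, and suppose that no service
which is unlabelled or has a label in $A$ can be appended to it. Then its set
of services is $K(A)$. Consequently, the system realized by any network is
monotone.
\end{lemma}

\begin{proof}
Suppose that another legal sequence with labels in $A$ contains a service
missing from the given one, and let $(i,j)$ be the first such service. The
given sequence then has exactly $j-1$ services at $i$. It also supplies $i$
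with at least $j$ customers, counting the initial ones. So $(i,j)$ can be
appended, a contradiction.

Thus, at rest after a history $w$, the services performed are those of
$K([w])$. The service $(i,j)$ has started if and only if this set contains all
earlier services at $i$ and supplies $i$ with at least $j$ customers. Both
conditions persist when $[w]$ is enlarged.
\end{proof}

\section{Queueing Representations for the Systems}\label{sec-main}

Suppose for a moment that customers could be told apart. Customer $k$ could
then follow itinerary $W_k$, starting each activity if necessary and waiting
for it to end. The difficulty is that a routing table cannot know which
customers have met in a queue. The following device overcomes it.

\begin{definition}
A \emph{gate} consists of a centre $g$ and nodes $v_1,\ldots,v_N$, with the
rows
\begin{equation}\label{equ-gate}
g:\ (v_1,v_2,\ldots,v_N),\qquad v_k:\ (g,\ \mbox{output } k).
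\end{equation}
At most one customer comes to $v_k$ from outside, and this route is called
input $k$. The first service at $g$ is labelled, and no other service is.
\end{definition}

Let $I_k$ and $O_k$ count the customers who have used input $k$ and output $k$.

\begin{lemma}\label{lem-gate}
No node of a gate receives more customers than its row has entries. If $O_k=1$,
then $I_k=1$ and the centre has performed its $k$th service. Whenever the gate
is empty, $O_k=I_k$ for all $k$.
\end{lemma}

\begin{proof}
The centre receives at most one customer from each $v_k$. The node $v_k$
receives at most one from outside and one from the centre, and output $k$
requires both. Hence $O_k\leq I_k$. If the gate is empty, then
$\sum O_k=\sum I_k$, so each of these inequalities is an equality.
\end{proof}

For instance, a lone customer entering by input 3 follows the path
$v_3,g,v_1,g,v_2,g,v_3$ and leaves by output 3. A later customer at input 1
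or 2 passes straight through.

\begin{theorem}\label{the-real}
A monotone system generated by $N$ itineraries is realized by a network with
$N$ customers and $N+1$ nodes per activity.
\end{theorem}

\begin{proof}
Take one gate for each activity $e$, with label $e$. Connect its output $k$ to
input $k$ of the gate which follows it in $W_k$, or to the exit if there is
none. For each $k$, place one customer at input $k$ of the first gate of $W_k$.

Consider legal sequences with labels in a finite set $A$. By
Lemma~\ref{lem-gate}, input $k$ of gate $e$ can be used only if all letters
before $e$ in $W_k$ belong to $A$. So only finitely many gates are entered, and
$K(A)$ is finite.

Let $w$ be a history of both the system and the network, and put $A=[w]$. By
induction on the length of $w$, it suffices to show that their running sets
agree. At rest, a gate $e\in A$ is empty, so that $O_k=I_k$ there. A gate
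$e\notin A$ has released nobody, and its customers are all at its centre. It
follows that $e\notin A$ is running in the network if and only if $e$ is the
first letter outside $A$ in some $W_k$.

If this holds, then $A\cup\{e\}$ is the union of $A$ and a prefix of $W_k$, and
so is feasible. Conversely, if $A\cup\{e\}$ is feasible, some prefix of some
$W_k$ contains $e$ and lies within $A\cup\{e\}$. Then $e$ is the first letter
of $W_k$ outside $A$. Lemma~\ref{lem-union} completes the proof.
\end{proof}

We now turn to systems that run forever, for which we want finitely many nodes.
Let there be $m$ servers, and let server $i$ perform the activities
$e_{i1},e_{i2},\ldots$ in this order. A history is then a word in the letters
$1,\ldots,m$, and a feasible set is described by its vector of letter counts.
Denote the set of these vectors by $P\subset\mathbb Z_+^m$. By
Lemma~\ref{lem-union}, a monotone system is determined by $P$, and $P$ is
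closed under $\vee$.

We say that the system has a \emph{finite irreducible state graph} if its
histories are the words read along the walks from a state $q_0$ of a finite
strongly connected directed graph. Here the arcs leaving any one state must
carry distinct letters. A vector $c\in\mathbb Z_+^m$ is a \emph{period} if
$y\in P\Leftrightarrow y+c\in P$ for all $y\in\mathbb Z_+^m$.

\begin{lemma}\label{lem-prod}
For a monotone system with a finite irreducible state graph, $P$ is a direct
product over disjoint groups of servers. Each factor has a period $c$ with
positive entries, and there is an integer $D$ such that all its vectors $x$
satisfy
\begin{equation}\label{equ-lag}
|x_i/c_i-x_l/c_l|\leq D\quad\mbox{for all servers $i,l$ of the group.}
\end{equation}
\end{lemma}

\begin{proof}
Periods belong to $P$, and sums and nonnegative differences of periods are
periods. Let $V$ be their rational span. Every vector of $V$ has a positive
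multiple which is a difference of two periods.

By Lemma~\ref{lem-union}, the count vector of a closed walk at $q_0$ is a
period. Since every walk can be closed in a bounded number of steps, $P$ lies
within a bounded distance of $V$. For periods $c$ and $c'$, we have
$k(c\vee c')=kc\vee kc'\in P$ for all $k\geq1$. Hence $c\vee c'\in V$, and so
$(c-c')\vee0\in V$. It follows that $V$ is closed under $\vee$ and $\wedge$.

Among the nonzero nonnegative vectors of $V$, choose one for each minimal
support, and scale them to be periods $c^1,\ldots,c^r$. Their supports are
disjoint, since $V$ is closed under $\wedge$. They span $V$, because the
support of any nonzero nonnegative vector of $V$ can be reduced by subtracting
a multiple of one of them. Their supports cover all servers, because each
coordinate is unbounded on $P$.

For $x\in P$, let $x^s$ agree with $x$ on the support of $c^s$ and vanish
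elsewhere. Put $d=\sum_{l\neq s}c^l$. For large $k$ we have
$x^s+kd=x\vee kd\in P$, and hence $x^s\in P$. As $P$ is closed under $\vee$, it
is the product of its projections. The bounded distance from $V$ gives
(\ref{equ-lag}).
\end{proof}

\begin{theorem}\label{the-periodic}
A monotone system with $m$ servers and a finite irreducible state graph is
realized by a closed network with finitely many nodes and customers, such that
\begin{list}{}{}
\item[{\rm (i)}] every node sends its customers to a fixed list of nodes in
cyclic order;
\item[{\rm (ii)}] for $i=1,\ldots,m$, the activity $e_{ij}$ is service number
$(j-1)N_i+1$ at node $i$, where $N_i$ is a constant.
\end{list}
If $P$ is closed under $\wedge$, then $m$ customers suffice.
\end{theorem}

\begin{proof}
A product is realized by a disjoint union of networks. By Lemma~\ref{lem-prod},
we may thus assume that (\ref{equ-lag}) holds for all servers.

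\emph{Itineraries.} We first generate the system by finitely many itineraries
of the form $uvvv\ldots$, where $v$ has count vector $c$. By (\ref{equ-lag}),
the set $B=\{b\in P\mid b\not\geq c\}$ is finite, and $P=B+\mathbb Z_+c$. For
each $b\in B$, take a history $u$ with count $b$ and an extension $uv$ with
count $b+c$. Then $uvvv\ldots$ is an itinerary through all the points $b+kc$.

If $P$ is closed under $\wedge$, let $\pi_{ij}$ be the least vector of $P$ whose
$i$th coordinate is at least $j$. Every $x\in P$ equals $\bigvee_i\pi_{ix_i}$.
For large $j$ we have $\pi_{i,j+c_i}\geq c$, so both $\pi_{i,j+c_i}-c$ and
$\pi_{ij}+c$ lie in $P$. Minimality gives $\pi_{i,j+c_i}=\pi_{ij}+c$. Hence the
chain $\pi_{i1}\leq\pi_{i2}\leq\cdots$ lies along one itinerary of the required
form, and $m$ itineraries suffice. In either case, let $N$ be their number.

\emph{Double gates.} In the network of Theorem~\ref{the-real}, replace the
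centre of each gate by an unlabelled node $h$ followed by an inner gate, which
carries the label. The $k$th customer leaving $h$ goes to inner input $N+1-k$.
Inner output $k$ leads to the outer node $v_k$.

Each $v_k$ still receives at most one customer from inside, and only after the
labelled service. Hence $O_k\leq I_k$, with equality when the double gate is
empty, and the proof of Theorem~\ref{the-real} applies as before. There is now
one more property. Once the activity has started, inner input $N$ has been
used. At the first rest after its completion, inner output $N$ has therefore
been used too. By Lemma~\ref{lem-gate}, the inner centre has then performed all
its $N$ services.

\emph{Merging.} Call nodes $z_1,z_2,\ldots$ \emph{successive} if, in every run,
$z_{s+1}$ completes no service until $z_s$ has used up its row. We have just
seen that the inner centres of $e_{i1},e_{i2},\ldots$ are successive. Put
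$p=2D+2$. We claim that corresponding nodes of the double gates of
$e_{ij},e_{i,j+pc_i},e_{i,j+2pc_i},\ldots$ are successive as well.

Before the first rest, only gates with $j=1$ are entered. So let $x\in P$ be
the last rest state before the gate of $e_{i,j+pc_i}$ is first entered. One
completion later this activity has started, and thus $x_i\geq j+pc_i-2$. Let
$y$ be the count vector of the prefix of any itinerary that ends with $e_{ij}$.
Then $y_i=j$, and (\ref{equ-lag}) gives, for every $l$,
$$
x_l/c_l\geq j/c_i+p-2-D=j/c_i+D\geq y_l/c_l.
$$
So in state $x$ all inputs and outputs of the gate of $e_{ij}$ have been used.
All its rows are then used up, which proves the claim.

Merge the inner centres of $e_{i1},e_{i2},\ldots$ into one node $i$. Merge the
other corresponding nodes of gates with equal $i$ and equal $j$ modulo $pc_i$.
The row of a merged node is the concatenation of the original rows, with their
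labels. Since the merged nodes are successive, the sequence of services in any
run remains legal. At each of its rest states, all customers are at nodes $i$
whose next service is the running activity of server $i$. So the merged network
is at rest too, with the same running set. By Lemma~\ref{lem-abelian}, it
realizes the same system. It is finite, has no exit, and satisfies (ii) with
$N_i=N$.

\emph{Periodicity.} All merged rows are periodic, except possibly for the
entries which lead from an outer node $v_k$ to the next gate of $W_k$. By the
form of $W_k$, these entries are eventually constant in each row. Run the
network to the rest state $kc$, with $k$ so large that the finitely many
exceptional entries have been used, and take this as the initial state. Now (i)
holds. Node $i$ has performed exactly $kc_iN$ services, so (ii) is preserved
after renumbering. Since $kc$ is a period, the system realized is unchanged.
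\end{proof}

\begin{example}
Consider $m$ machines in series, with unlimited supply and blocking before
service. Here $P=\{x\mid 0\leq x_i-x_{i+1}\leq b_i,\ i<m\}$, with capacities
$b_i\geq1$. This set is closed under $\vee$ and $\wedge$, and the differences
$x_i-x_{i+1}$ give a finite irreducible state graph. So all completion times of
the line are departure times in one closed round-robin network with $m$
customers. If all $b_i\geq2$, the machines can all work at once, and fewer
customers cannot suffice.
\end{example}

The next example shows that the finiteness of the state graph cannot be
dropped. A similar set was used in \cite{KnTr23} to obtain a large convex
dimension.

\begin{example}
Let two sources feed a third server, so that $P=\{x\mid x_3\leq x_1+x_2\}$. At
most three activities run at a time. Suppose that a network realizes this
system. Let $q_i(x)$ be the number of customers at the running activity of
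server $i$ in the rest state $x$. Since $K(A)$ grows with $A$, the number $q_i$
cannot decrease when $x$ increases with $x_i$ fixed. Also, the total population
cannot increase.

Server 3 is idle in the states $y^k=(k,M-k,M)$, $0\leq k\leq M$, and busy in
$y^k\vee y^{k+1}$. Counting customers in the latter state gives
$$
q_1(y^{k+1})+q_2(y^k)+1\leq q_1(y^k)+q_2(y^k).
$$
Hence $q_1(y^0)>M$. As $M$ is arbitrary, no finite number of customers is
enough.
\end{example}

\section{Estimates of Gradient}\label{sec-gradient}

In this section $X$ is finite, and the durations $\tau(\theta,\omega)$ are
random. The sample gradient of $f$ is \emph{unbiased} at $\theta$ if
\begin{equation}\label{equ-ipa}
\frac{\partial}{\partial\theta}E[f(\tau(\theta,\omega))]
=E\left[\frac{\partial}{\partial\theta}f(\tau(\theta,\omega))\right].
\end{equation}
Theorem~11 of \cite{Kriv93} gives (\ref{equ-ipa}) for every expression $f$
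under the following hypotheses. At each $\theta$, the durations are
independent, continuously distributed, and differentiable with probability one.
They are also Lipschitz in $\theta$, with integrable constants.

For the converse, one family of durations is enough. We take
$\tau_e=\theta_e\xi_e$, where $\theta_e>0$ and the $\xi_e$ are independent
exponential variables of mean 1. This family satisfies the hypotheses above.

The bias of IPA is known to come from jumps at changes in the order of events
\cite{GSS92}. The next lemma shows that the effects of these jumps can cancel
only for exceptional parameters.

\begin{lemma}\label{lem-lip}
Let $f$ be linear on each chamber. If (\ref{equ-ipa}) holds for the exponential
family on a set of $\theta$ of positive Lebesgue measure, then $f$ is Lipschitz
on the union of the chambers.
\end{lemma}

\begin{proof}
Fix $e$. For $x$ in a chamber, let $J(x)$ be the sum of the jumps of $f$ as its
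$e$th argument runs over $(0,x_e)$, the other arguments being those of $x$.
Then $|J(x)|\leq C\|x\|$. The function $f-J$ is uniformly Lipschitz in $x_e$,
with derivative $\partial f/\partial x_e$. By dominated convergence, the $e$th
components of the two sides of (\ref{equ-ipa}) differ by
$\partial H/\partial\theta_e$, where
$$
H(\theta)=E[J(\tau)]=\int J(x)\prod_{a\in X}\theta_a^{-1}
\exp(-x_a/\theta_a)\,dx.
$$
This function is real analytic, so $\partial H/\partial\theta_e$ vanishes
identically. Dominated convergence also gives $H\to0$ as $\theta_e\to0$. Hence
$H\equiv0$, and $J=0$ almost everywhere by uniqueness of the Laplace transform.

Thus $f$ has no jumps on almost every line parallel to an axis. A wall between
two chambers is transversal to some axis, so the linear functions on its two
sides agree on it. After an arbitrarily small displacement, any segment crosses
the hyperplanes one at a time. The Lipschitz property follows.
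\end{proof}

The following lemma is a form of Radermacher's characterization of continuous
scheduling strategies \cite{Rade86}; see also \cite{MRW84}.

\begin{lemma}\label{lem-mono}
If all $t_e$ are Lipschitz on the union of the chambers, then the system is
monotone.
\end{lemma}

\begin{proof}
Let $a,b\in R(w)$, and let $wabv$ be a history. We claim that $wbav$ is a
history and that $\Gamma(wabv)=\Gamma(wbav)$. We use induction on $|v|$. The
first assertion follows from the absence of interruptions if $v$ is empty, and
from the induction hypothesis otherwise.

Prescribe the completion times $1,\ldots,|w|$ for the letters of $w$. Put
$s=|w|+1$, and prescribe the times $s$ and $s+\varepsilon$ for $a$ and $b$, in
one order or the other. Prescribe $s+1,\ldots,s+|v|$ for the letters of $v$,
and put $T=s+|v|$. Give each of these activities the duration that achieves its
prescribed time, and give all other activities the duration $T+2$. We obtain
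vectors $\tau$ and $\tau'$ which produce the two histories.

By the induction hypothesis, each letter of $wabv$ has starting times in the
two runs that differ by at most $\varepsilon$. Hence
$\|\tau-\tau'\|_\infty\leq2\varepsilon$. Suppose that $z$ lies in just one of
$\Gamma(wabv)$ and $\Gamma(wbav)$. Then $z$ starts by time $T+\varepsilon$ in
one run, and not before $T+2$ in the other. Thus
$|t_z(\tau)-t_z(\tau')|>1$. This inequality survives a small perturbation of
both vectors into chambers. For small $\varepsilon$ it contradicts the
Lipschitz property, and the claim is proved.

Now let $[u]\subset[w]$. Suppose that $w$ begins with a prefix $u'$ of $u$, and
let $a$ be the next letter of $u$. Then $a$ is running from $u'$ until it
occurs in $w$. By the claim, we can move it back to follow $u'$ without
changing $\Gamma(w)$. Repeating this makes $u$ a prefix of $w$, so that
$\Gamma(u)\subset\Gamma(w)$.
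\end{proof}

\begin{theorem}\label{the-equiv}
For a finite system, the following are equivalent:
\begin{list}{}{}
\item[{\rm (i)}] for the exponential family, the sample gradients of all $t_e$
are unbiased on a set of parameters of positive measure;
\item[{\rm (ii)}] every $t_e$ agrees with an expression on the union of the
chambers;
\item[{\rm (iii)}] the system is monotone;
\item[{\rm (iv)}] the system is realized by a finite single-class queueing
network with a fixed routing table.
\end{list}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem-lip} and \ref{lem-mono} show that (i) implies (iii).
Lemma~\ref{lem-expr} leads from (iii) to (ii), and the theorem of \cite{Kriv93}
from (ii) to (i). Lemma~\ref{lem-itin} and Theorem~\ref{the-real} lead from
(iii) to (iv), and Lemma~\ref{lem-abelian} leads back.
\end{proof}

It is essential that the theorem concerns all completion times together.

\begin{example}
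Two jobs reach one server at times $a$ and $b$. They need service times $c$ and
$d$, respectively, and are served in order of arrival. The work ends at
$$
f=((a\wedge b)+c+d)\vee(a+c)\vee(b+d).
$$
This is an expression, so its sample gradient is unbiased. Yet no network
computes it. By (\ref{equ-shift}), the set $R$ would contain exactly one term of
each of $a+c+d$, $b+c+d$, $a+c$ and $b+d$. Hence $R=\{a,b\}$. For $a=0$ we have
$f=(b\vee c)+d$ with $b$ running, so (\ref{equ-shift}) forces $c$ to run once
$a$ is complete. Likewise, $d$ runs once $b$ is complete. By monotonicity, both
run when $a=b=0$. But then $f=c+d$, contrary to (\ref{equ-shift}).
\end{example}

\section{Applications}\label{sec-appl}

We now compare the three classes of \cite{Kriv93} by the number of customers
that they require.

\begin{theorem}\label{the-width}
For the completion time $t$ of an activity network of width $d$, we have
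$\nu(t)=d$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem-itin} and Theorem~\ref{the-real} give a network with $d$
customers, all of whom reach the exit at time $t$.

Conversely, choose $d$ activities no two of which lie on a common path. Give
them duration 1 and all others duration 0, so that $t=1$. Increasing any of the
$d$ durations increases $t$. In a network computing $t$, each of these services
is therefore complete by time 1. So all $d$ are in progress at time $1/2$.
\end{proof}

An optimal routing table is obtained as follows.

\paragraph*{Algorithm 1}
\begin{list}{}{}
\item[Step (i).] Partition the activities into $d$ chains of the precedence
order.
\item[Step (ii).] To form $W_k$, go through the $k$th chain. For each member
$e$, append the unlisted activities of ${\downarrow}e$ in an order consistent
with precedence. Append all remaining activities in the same way.
\item[Step (iii).] Write the rows (\ref{equ-gate}) for each activity. For each
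$k$, connect the $k$th outputs and inputs along $W_k$, and put one customer at
the first of these inputs.
\end{list}

For the six activities of Figure~1 in \cite{Kriv93}, the chains $1,2,4,6$ and
$3,5$ give $W_1=123456$ and $W_2=135246$.

Reliability networks involve no addition, but they can need far more customers.
We adapt Razborov's rank method \cite{Razb90}, whose submodularity was applied
to comparator circuits in \cite{RPRC16}. Here we must also allow for feedback,
and for customers who pass the same node many times.

Consider monotone Boolean functions of a set $A\subset X$, with $X$ finite. Let
$\chi_e$ be the indicator that $e\in A$. For a service $\sigma$, let $d_\sigma$
be the indicator that $\sigma\in K(A)$.

\begin{lemma}\label{lem-sub}
Let $\psi$ assign nonnegative numbers to the monotone Boolean functions, with
$\psi(1)=0$ and $\psi(g\vee h)+\psi(g\wedge h)\leq\psi(g)+\psi(h)$. In a network
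with $N$ customers, every $\sigma\in K(X)$ satisfies
$$
\psi(d_\sigma)\leq N\sum_{e\in X}\psi(\chi_e).
$$
\end{lemma}

\begin{proof}
Redirect $\sigma$ to the exit. This neither changes $d_\sigma$ nor enlarges
$K(X)$. We work in the new network.

For a node $i$, list the constant 1 once for each initial customer, and list
$d_\rho$ for each $\rho\in K(X)$ routed to $i$. The length $r$ of this list is
the number of services of $i$ in $K(X)$. For $j\leq r$, let $\alpha_j$ indicate
that at least $j$ listed functions equal 1. Sorting the list by replacements
$(g,h)\mapsto(g\vee h,g\wedge h)$ produces $\alpha_1,\ldots,\alpha_r$. Hence
$$
\sum_{j=1}^r\psi(\alpha_j)\leq
\sum_{\rho\in K(X)\text{ routed to }i}\psi(d_\rho).
$$

By Lemma~\ref{lem-abelian}, $d_{(i,j)}$ is the conjunction of $\alpha_j$ and the
$\chi_e$ for the labels $e$ of $(i,1),\ldots,(i,j)$. Let $e$ label $(i,l)$. If
$e\notin A$, node $i$ performs fewer than $l$ services in $K(A)$, and so is
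supplied with fewer than $l+N$ customers. Thus $\alpha_j\leq\chi_e$ for
$j\geq l+N$. The factor $\chi_e$ can therefore be dropped from all but $N$ of
the conjunctions.

Using $\psi(g\wedge h)\leq\psi(g)+\psi(h)$ and summing over the nodes, we get
$$
\sum_{\rho\in K(X)}\psi(d_\rho)\leq
\sum_{\rho\in K(X),\ \rho\neq\sigma}\psi(d_\rho)+N\sum_{e\in X}\psi(\chi_e).
$$
The sums are finite, and cancellation gives the result.
\end{proof}

We use the following theorem of Robere, Pitassi, Rossman and Cook on the rank
measure of directed connectivity \cite{RPRC16}. There is a constant $\gamma>0$
such that, for infinitely many $r$, there is a nonzero real matrix $M$ with
these properties. Its rows are indexed by directed graphs $G$ on
$\{1,\ldots,r\}$ with a path from 1 to $r$, and its columns by graphs $H$ with
no such path. If $M_{uv}$ is the submatrix on which the arc $(u,v)$ is present
in $G$ and absent from $H$, then
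\begin{equation}\label{equ-rank}
\operatorname{rank}M\geq r^{\gamma\log r}\max_{u\neq v}
\operatorname{rank}M_{uv}.
\end{equation}

\begin{theorem}\label{the-rel}
The lifetime $t$ of any reliability network with $n$ elements satisfies
$\nu(t)\leq n^{O(\log n)}$. There are arbitrarily large reliability networks
with $\nu(t)\geq n^{\Omega(\log n)}$.
\end{theorem}

\begin{proof}
Recursively splitting paths at their midpoints gives a formula for $t$ in
$\vee$ and $\wedge$, with $n^{O(\log n)}$ occurrences of variables. Give each
element $e$ a node whose first service is labelled $e$, with one customer for
each occurrence of $\tau_e$. All these customers leave at time $\tau_e$. Give
each binary operation an unlabelled node, which receives one customer from each
argument. It forwards its first departure for $\wedge$ and its second for
$\vee$, and sends the other to the exit. This network computes $t$.

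For the lower bound, take the elements $(l,u,v)\in\{1,\ldots,r\}^3$, with $u=1$
if $l=1$ and $v=r$ if $l=r$. Draw an arc from $(l,u,v)$ to each $(l+1,v,z)$. For
a graph $G$, let $A(G)$ consist of the elements $(l,u,v)$ such that $u\neq v$
and $(u,v)$ is not an arc of $G$. Let the service $\sigma$ compute $t$. Taking
durations 0 on $A(G)$ and 1 elsewhere shows that $d_\sigma(A(G))=1$ if and only
if $G$ has no path from 1 to $r$.

Let $\psi(g)$ be the rank of the submatrix of $M$ with the rows for which
$g(A(G))=0$ and the columns for which $g(A(H))=1$. The rank of a submatrix,
plus the number of omitted rows, is the rank of the selected full columns
together with the unit vectors of the omitted rows. Submodularity of the rank
of a set of vectors therefore shows that $\psi$ satisfies the hypotheses of
Lemma~\ref{lem-sub}.

We have $\psi(d_\sigma)=\operatorname{rank}M$. For $e=(l,u,v)$, the number
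$\psi(\chi_e)$ is $\operatorname{rank}M_{uv}$ if $u\neq v$, and 0 otherwise.
Since $n\leq r^3$, the lemma and (\ref{equ-rank}) give
$N\geq r^{\gamma\log r-3}=n^{\Omega(\log n)}$.
\end{proof}

Finally, we consider departure times of arbitrary queueing networks.

\begin{theorem}\label{the-exp}
If a function $f$ of $n$ durations is computed by some network, then
$\nu(f)\leq2^n$. For the function of $n=3k$ durations
$$
f_k=\sum_{l=1}^k(a_l\wedge b_l\wedge c_l),
$$
we have $\nu(f_k)=3^k$.
\end{theorem}

\begin{proof}
If the service computing $f$ is unlabelled, give it a new label. The network
realizes a monotone system with at most $n+1$ activities. By
Lemma~\ref{lem-itin} and Theorem~\ref{the-real}, this system is realized with at
most $\binom{n+1}{\lfloor(n+1)/2\rfloor}\leq2^n$ customers. Erasing the new
label gives the first statement.

To compute $f_k$, give each variable a node whose first service it labels. Put
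$3^{k-1}$ customers at each node of the first triple. The nodes of each triple
feed a common unlabelled node. This divides the first third of its customers
equally among the nodes of the next triple, and sends the rest to the exit. The
first departure from the last common node is at time $f_k$.

For the lower bound we use induction, starting from $\nu(f_0)\geq1$. Let a
network with $N$ customers compute $f_k$, $k\geq1$. For any choice of one
variable from each triple, $f_k$ equals their sum on an open set. By
(\ref{equ-shift}), every such choice contains exactly one member of $R$. Hence
$R$ is one whole triple, say $\{a_k,b_k,c_k\}$.

In the first rest state, all remaining customers are at these three services.
One of them, say $a_k$, holds at most $N/3$. Put $a_k=0$, and let $b_k$ and
$c_k$ exceed the sum of all other durations. The chosen departure then occurs
at time $f_{k-1}$, before $b_k$ or $c_k$ ends. We may therefore delete the nodes
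of $b_k$ and $c_k$ with their customers, and send arrivals there to the exit.
The resulting network computes $f_{k-1}$, so $N/3\geq3^{k-1}$.
\end{proof}

The exact base of the exponential in the worst case remains open. By
Theorem~\ref{the-exp}, it lies between $3^{1/3}$ and 2.

\begin{thebibliography}{99}

\bibitem{BoLe16}
B.~Bond and L.~Levine, Abelian networks I. Foundations and examples,
\emph{SIAM J. Discrete Math.} 30 (2016), 856--874.

\bibitem{DLT94}
Y.~Dallery, Z.~Liu and D.~Towsley, Equivalence, reversibility, symmetry and
concavity properties in fork-join queuing networks with blocking,
\emph{J. ACM} 41 (1994), 903--942.

\bibitem{DiFu91}
P.~Diaconis and W.~Fulton, A growth model, a game, an algebra, Lagrange
inversion, and characteristic classes, \emph{Rend. Sem. Mat. Univ. Politec.
Torino} 49 (1991), 95--119.

\bibitem{EdJa85}
P.~H.~Edelman and R.~E.~Jamison, The theory of convex geometries,
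\emph{Geom. Dedicata} 19 (1985), 247--270.

\bibitem{EdSa88}
P.~H.~Edelman and M.~E.~Saks, Combinatorial representation and convex dimension
of convex geometries, \emph{Order} 5 (1988), 23--32.

\bibitem{GSS92}
A.~A.~Gaivoronski, L.~Y.~Shi and R.~S.~Sreenivas, Augmented infinitesimal
perturbation analysis: an alternate explanation, \emph{Discrete Event Dyn.
Syst.} 2 (1992), 121--138.

\bibitem{Glas91}
P.~Glasserman, Structural conditions for perturbation analysis derivative
estimation: finite-time performance indices, \emph{Oper. Res.} 39 (1991),
724--738.

\bibitem{GlYa94}
P.~Glasserman and D.~D.~Yao, \emph{Monotone Structure in Discrete-Event
Systems}, Wiley, New York, 1994.

\bibitem{HLW19}
A.~E.~Holroyd, L.~Levine and P.~Winkler, Abelian logic gates,
\emph{Combin. Probab. Comput.} 28 (2019), 388--422; arXiv:1511.00422.

\bibitem{KnTr23}
K.~Knauer and W.~T.~Trotter, Concepts of dimension for convex geometries,
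arXiv:2303.08945, 2023.

\bibitem{Kriv93}
N.~Krivulin, Unbiased estimates for gradients of stochastic network performance
measures, \emph{Acta Appl. Math.} 33 (1993), 21--43.

\bibitem{MPV01}
C.~Magnien, H.~D.~Phan and L.~Vuillon, Characterization of lattices induced by
(extended) chip firing games, \emph{Discrete Math. Theor. Comput. Sci. Proc.}
AA (2001), 229--244.

\bibitem{MRW84}
R.~H.~M\"ohring, F.~J.~Radermacher and G.~Weiss, Stochastic scheduling problems
I: general strategies, \emph{Z. Oper. Res.} 28 (1984), 193--260.

\bibitem{Rade86}
F.~J.~Radermacher, Analytical vs.\ combinatorial characterizations of
well-behaved strategies in stochastic scheduling, \emph{Methods Oper. Res.} 53
(1986), 467--475.

\bibitem{Razb90}
A.~A.~Razborov, Applications of matrix methods to the theory of lower bounds in
computational complexity, \emph{Combinatorica} 10 (1990), 81--93.

\bibitem{RPRC16}
R.~Robere, T.~Pitassi, B.~Rossman and S.~A.~Cook, Exponential lower bounds for
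monotone span programs, \emph{Proc. 57th IEEE Symposium on Foundations of
Computer Science} (2016), 406--415; ECCC Report TR16-064.

\end{thebibliography}

\end{document}
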